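# Minimax estimation of M-location values from discretely observed functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** M-location values of a random curve, such as the spatial median and the Huber, Hampel and Tukey centers, are defined through $L^2$ distances between whole curves. This paper determines how well they can be estimated when each of $n$ curves is seen at $m$ independent uniform points, possibly with noise of known variance and finite fourth moment. The M-location value is assumed to be Sobolev smooth and well separated. The $L^4$ norm of each curve must be controlled by its $L^2$ norm, which need not have any moments. For piecewise smooth losses, and for the spatial median under a small ball condition, we find the minimax risk up to constants for all $n$ and $m$. It is the rate for the mean plus a term governed by the smoothness of the loss. Without a margin condition, root-$n$ estimation requires at least of order $n/\log n$ points per curve for the Huber and Hampel losses, and $\sqrt n/\log n$ for the Tukey loss. Under Gaussian noise this holds even for constant curves. For a class of analytic losses that includes the pseudo-Huber loss, of order $\log n$ points are necessary and sufficient to match the rate for the mean.

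*Keywords:* discretely observed functional data; Hampel loss; Huber loss; minimax rate; polynomial approximation; spatial median; Tukey loss

## 1. Introduction

Functional data are modeled as random curves, but only finitely many values of each curve are recorded. For the mean function, the cost of this discretization is known. With $n$ curves of Sobolev smoothness $r$, each observed at $m$ independent random points, Cai and Yuan [2] showed that the optimal $L^2$ rate is
$$\tau=\tau_{n,m}=n^{-1/2}+(nm)^{-r/(2r+1)}.$$
Thus any fixed $m$ allows consistent estimation, and $m\asymp n^{1/(2r)}$ gives the parametric rate.

The mean is easily distorted by outlying curves. Robust alternatives include the spatial median [3,5] and the M-location values of Sinova, González-Rodríguez and Van Aelst [13], which build on [6,9]. These centers are weighted averages of whole curves, so they inherit convex constraints such as monotonicity. The theory in [13] concerns fully observed curves, although its numerical work uses 30 or 70 values per curve.

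Later robust methods for discretely observed curves [7,8,12] attain rates of the form $\tau$ by applying the loss to each recorded value separately. They estimate a pointwise center, which in general differs from the M-location value when the distribution is asymmetric. To our knowledge, the optimal rate for the M-location value itself has not been determined.

We determine it here for independent uniform designs and known noise variance, under the conditions of Section 2. The answer depends strongly on the loss. For $r=2$, root-$n$ estimation over our largest class takes of order $n/\log n$ points per curve with Huber's loss, and only $n^{1/4}$ with the pseudo-Huber loss. For none of the losses considered is the M-location value identifiable from a fixed number of points.

Several of our tools come from the estimation of nonsmooth functionals. Unbiased estimation of polynomial approximations and lower bounds by moment matching were developed in [1,10], and localization by sample splitting appears in [19]. The closest results concern binomial mixtures [14,17], where the resolution $1/m+1/\sqrt{m\log n}$ was found; see [18] for scalar medians and trimmed means from noisy draws. Here the parameter is infinite dimensional and implicitly defined, the curves may be arbitrarily large, and the term $\tau$ must be retained without loss. The spatial median also has a different resolution.

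Section 2 gives the model and the main theorem. Section 3 constructs an estimator and bounds its risk, and Section 4 proves the lower bounds. Common loss functions are compared in Section 5, and Section 6 contains some concluding remarks.

## 2. M-location values for discretely observed functional data

Let $\mathbb H=L^2[0,1]$, with norm $\|\cdot\|$, and let $X_1,\dots,X_n$ be independent copies of a random element $X$ with law $P$. We observe $T_{ij}$ and
$$Y_{ij}=X_i(T_{ij})+e_{ij},\qquad i\le n,\quad j\le m.$$
The $T_{ij}$ are uniform on $[0,1]$. The $e_{ij}$ have a common law with mean zero, known variance $\sigma^2\ge0$ and finite fourth moment. All curves, times and errors are independent.

For a loss function $\rho$, put
$$J(h)=E[\rho(\|X-h\|)-\rho(\|X\|)],\qquad w(u)=\rho'(\sqrt u)/\sqrt u .$$
An *M-location value* is a minimizer of $J$. The subtracted term makes the moment assumption in [13] unnecessary. Let $\psi(x)=w(\|x\|^2)x$, with $\psi(0)=0$, and $\Psi(h)=E\psi(X-h)$. We make two assumptions on the loss.

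**C.1** $\rho:[0,\infty)\to\mathbb R$ is non-decreasing and continuously differentiable, $\rho(0)=0$, and $\rho'$ is bounded and eventually monotone.

**C.2** One of the following holds.

- **(i)** *Knots of order $k\ge1$.* We have $w(0)>0$ and $w\in C^{k-1}[0,\infty)$. There are finitely many knots $a>0$ such that $w$ is $C^\infty$ on each closed interval into which the points $a^2$ divide $[0,\infty)$, and $w^{(k)}$ jumps at one or more of these points. Also, $w^{(j)}(u)=O(u^{-j-1/2})$ as $u\to\infty$, for every $j\ge0$.
- **(ii)** *Spatial median.* $\rho(x)=x$. We set $k=0$ and regard $a=0$ as the only knot.
- **(iii)** *Analytic weight.* We have $w(0)>0$. For some $\eta\in(0,1)$, $w$ extends holomorphically to $\{z:|\arg(z+\eta)|<\eta\}$, and $(1+|z|)^{1/2}|w(z)|$ is bounded there. There are no knots.

**Definition 2.1.** Let $r\ge1$ be an integer, $R>0$, $L\ge2$, $0<\kappa\le1$ and $\beta\ge0$, with $\beta>2$ in case (ii). The class $\mathcal P$ consists of the laws satisfying the following conditions.

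- **P.1** $\|X\|_{L^4}\le L(1+\|X\|)$ almost surely.
- **P.2** $J$ has a minimizer $g=g^M(P)$ in $\mathcal G=\{h:\|h\|^2+\|h^{(r)}\|^2\le R^2\}$.
- **P.3** $J(h)-J(g)\ge\kappa\min(1,\|h-g\|^2)$ for all $h$, and $\langle\Psi(h),g-h\rangle\ge\kappa\|h-g\|^2$ when $\|h-g\|\le\kappa$.
- **P.4** $P(|\,\|X-g\|-a|\le t)\le t^\beta/\kappa$ for all $t>0$ and every knot $a$.

Condition P.1 excludes very tall, thin spikes, but allows rough curves and outliers of any magnitude. Remark 3.1 weakens it to cover Gaussian processes. Condition P.3 says that $g$ is well separated. The margin condition P.4 is void if $\beta=0$ or in case (iii). In case (i), it holds with $\beta=1$ and small $\kappa$ if $\|X-g\|$ has a bounded density.

Throughout, positive constants $c,C$ and those implicit in $\asymp$ may depend on $\rho,r,R,L,\kappa,\beta$ and the noise law, but not on $n,m$ or $P$. We will use
$$J(h)=-\int_0^1\langle\Psi(th),h\rangle\,dt,\qquad \|\Psi(h)\|\le C\|h-g\|\quad(P\in\mathcal P).\tag{1}$$
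The inequality holds in cases (i) and (iii) because $\Psi(g)=0$ and $\psi$ is Lipschitz. In case (ii), P.4 gives $\Psi(g)=0$ and $E\|X-g\|^{-1}\le C$, and we use $\|\psi(x-h)-\psi(x-g)\|\le2\|h-g\|/\|x-g\|$.

The minimax risk is
$$\mathcal R_{n,m}=\inf_{\hat g}\sup_{P\in\mathcal P}\big(E\|\hat g-g^M(P)\|^2\big)^{1/2}.$$

**Theorem 2.1.** *Assume C.1–C.2. There is $\kappa_0=\kappa_0(\rho,\beta)>0$ such that the following holds when $\kappa\le\kappa_0$. For all $n\ge3$ and $m\ge1$, with $\ell=\min(m,\log n)$,*
$$\begin{aligned}
&\mathcal R_{n,m}\asymp\tau+(m\ell)^{-(k+\beta)/2}&&\text{in case (i)},\\
&\mathcal R_{n,m}\asymp\tau+(m\ell^3)^{-\beta/4}&&\text{in case (ii)},\\
&c(\tau+6^{-m})\le\mathcal R_{n,m}\le C(\tau+e^{-cm})&&\text{in case (iii)}.
\end{aligned}$$
*In each case and for every $m$, two laws in $\mathcal P$ with different M-location values give the same distribution of the data.*

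The theorem follows from Theorems 3.4 and 4.2 below. First we show that, without a restriction such as P.1, the lack of identifiability affects every robust weighted average of curves.

**Proposition 2.2.** *Let $T$ assign to each boundedly supported law on $\mathbb H$ a point in the closed convex hull of its support. Suppose that, for some fixed $m$, one sequence of estimators is consistent for $T$ at every such law. Then $T$ has breakdown point zero: for every such $P$ and $\epsilon\in(0,1)$, $\|T((1-\epsilon)P+\epsilon Q)\|$ is unbounded over boundedly supported $Q$.*

**Proof.** Divide $[0,1]$ into $N$ equal cells and select $Nz$ of them uniformly at random. Among $j\le m$ given cells, the probability that exactly a prescribed $i$ are selected is
$$(Nz)_i\,(N-Nz)_{j-i}/(N)_j,\tag{2}$$
in falling factorial notation. This is a polynomial in $z$ of degree at most $m$.

Let $P_z$ be the law obtained by adding $\lambda$ to $X$ on the selected cells. Take $N>m$ divisible by $m$, and set $z_0=1/N$ and $z_i=i/m$ for $1\le i\le m$. Let $\alpha_i$ be the Lagrange coefficients for evaluation at $0$ from these nodes. By (2), $P$ and the signed mixture $\sum\alpha_iP_{z_i}$ give the same distribution for the data from one curve.

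As $N\to\infty$, $\alpha_0\to1$ and all other $\alpha_i\to0$. Fix $N$ with $s=\sum\alpha_i^-\le\epsilon$. The laws
$$\frac{P+\sum\alpha_i^-P_{z_i}}{1+s}\qquad\text{and}\qquad\frac{\sum\alpha_i^+P_{z_i}}{1+s}$$
give the same distribution of the data, so $T$ agrees on them. The first is an $\epsilon$-contamination of $P$. The second is supported in $\{x:\int x\ge\lambda/N-C_P\}$, where $C_P$ bounds the support of $P$. Let $\lambda\to\infty$. □

## 3. An estimator and its finite-sample behavior

We estimate $\psi(X-h)$ from the observations on a single curve, with very small bias. These estimates are then used in a stochastic approximation algorithm, as the exact values are in [3].

### 3.1. Polynomial tools

We use three classical facts [4,15], transferred to other intervals by an affine change of variable. In the first two, $q$ has degree at most $d$ and $|q|\le1$ on $[-1,1]$.

- **F.1** For $z\in\mathbb C$, $|q(z)|\le|z+\sqrt{z^2-1}|^d$, with the branch of modulus at least one. Hence $|q(y+z)|\le e^{Cd\sqrt{|z|}}$ for $y\in[-1,1]$, and $|q(y+z)|\le e^{Cd|z|}$ for $y$ in a compact subset of $(-1,1)$.
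- **F.2** We have $|q'|\le d^2$ on $[-1,1]$, and $|q^{(j)}|\le C_jd^j$ on compact subsets of $(-1,1)$.
- **F.3** Suppose $f$ is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$. On $[-1,1]$, it is within $2M\varrho^{-d}/(\varrho-1)$ of a polynomial of degree at most $d$.

**Lemma 3.1.** *For a compact interval $I$, there are linear maps $A_d$ into the polynomials of degree at most $d$ with the following properties.*

*(a) Let $f\in C^{k-1}(I)$, with no continuity required if $k=0$. Suppose $f$ is $C^\infty$ up to the endpoints of each piece determined by a finite set $F$ of interior points. For every integer $\mu\ge1$,*
$$|f(y)-A_df(y)|\le Cd^{-k}\big(1+d\operatorname{dist}(y,F)\big)^{-\mu}.$$
*If $F$ is empty, the bound is $Cd^{-\mu}$. The constant depends on $f$ only through $F$ and bounds on finitely many derivatives.*

*(b) If $f$ is holomorphic and bounded by a constant on a fixed complex neighborhood of $I$, then $|f-A_df|\le Ce^{-cd}$ on $I$.*

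*(c) If $I=[-1,1]$ and $f$ is odd, then $A_df$ is odd.*

**Proof.** Take $I=[-1,1]$ and put $\tilde f(\vartheta)=f(\cos\vartheta)$. Let $\chi$ be an even Schwartz function whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. The convolution of $\tilde f$ with $d\chi(d\,\cdot)$ is an even trigonometric polynomial of degree at most $d$. Define $A_df(\cos\vartheta)$ to be this convolution. Part (c) follows by symmetry, and (b) from the geometric decay of the Fourier coefficients of $\tilde f$.

For (a), let $s$ be the distance from $\vartheta$ to the nearest break point of $\tilde f$, so that $\operatorname{dist}(\cos\vartheta,F)\le s\le\pi$. The difference between $\tilde f(\vartheta+t)$ and its Taylor polynomial of degree $k+\mu-1$ at $\vartheta$ (one-sided if $s=0$) is at most
$$C|t|^{k+\mu}+C|t|^k\,1\{|t|\ge s\}.$$
The second term is absent if $F$ is empty. All moments of $\chi$ of positive order vanish, so integrating this bound against $d|\chi(dt)|$ proves (a). □

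Let $Z_1,\dots,Z_N$ be i.i.d. with mean $y$, and let $q$ be a polynomial of degree at most $N$. Define $\hat q$ by replacing each power $y^j$ in $q(y)$ with the average of all products of $j$ distinct $Z_i$. Then $E\hat q=q(y)$.

**Lemma 3.2.** *Suppose $\operatorname{Var}Z_1\le C$.*

*(a) If $|q(y+z)|\le Be^{Cd|z|}$ on $\mathbb C$, then $E\hat q^2\le B^2\exp(C'd^2/N)$.*

*(b) If $|q(y+z)|\le Be^{Cd\sqrt{|z|}}$ on $\mathbb C$, then $E\hat q^2\le B^2\exp(C'(d^4/N)^{1/3})$.*

**Proof.** The statistic $\hat q$ is the unique symmetric multi-affine function that agrees with $q$ on the diagonal. It can therefore be expanded about $y$ in products of distinct $Z_i-y$. These products are orthogonal, so
$$E\hat q^2=\sum_j\Big(\frac{q^{(j)}(y)}{j!}\Big)^2\frac{(\operatorname{Var}Z_1)^j}{\binom Nj}.$$
Use $\binom Nj\ge(N/j)^j$ and Cauchy's estimate with radius $j/d$ in (a) and $(j/d)^2$ in (b). The $j$th term is at most $B^2(Cd^2/(Nj))^j$ in (a) and $B^2(Cd^4/(Nj^3))^j$ in (b). Finally, $j^j\ge j!$ and $\sum_j(x^j/j!)^3\le e^{3x}$. □

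### 3.2. Estimating the score from one curve

In cases (i) and (ii), put $\gamma=k+\beta$ and $\Delta=D_*^{-\gamma}$, where
$$D_*=(m\ell)^{1/2}\ \text{ in (i)},\qquad D_*=(m\ell^3)^{1/4}\ \text{ in (ii)}.$$
Note that $D_*\le m$. Let $D$ be the largest power of two not exceeding $\min(c_1D_*,n^{1/(2\gamma)})$, where $c_1\le1/8$ is chosen below. In case (iii), let $D$ be the largest power of two not exceeding $c_1m$, and put $\Delta=e^{-cm}$ with $c$ small. In this subsection, $n$ and $m$ exceed a large constant.

Let $K=\lceil(nm)^{1/(2r+1)}\rceil$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $r$ on $K$ equal cells. Its kernel satisfies $\Pi(t,t)\le r^2K$. For $h\in\mathcal G$ we have $\|h-\Pi h\|\le CK^{-r}\le C\tau$ and $\|h\|_\infty\le C$.

Fix $h\in\mathcal G$ and consider one curve. Put
$$u=\|X-h\|^2,\qquad Z_j=(Y_j-h(T_j))^2-\sigma^2.$$
Given $X$, the $Z_j$ are i.i.d. with mean $u$, and P.1 gives
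$$\operatorname{Var}(Z_j\mid X)\le C(1+u)^2.\tag{3}$$
Each of the following steps uses its own group of $m'=\lfloor m/3\rfloor$ observations.

*Step 1 (scale).* Let $\tilde u$ be the median of the means of the $Z_j$ over blocks of a large constant length [11]. By (3) and the inequalities of Chebyshev and Hoeffding, the event
$$\mathcal E=\{|\tilde u-u|\le(1+u)/4\}$$
has conditional probability at least $1-e^{-c_0m}$.

Put $S_0=4+8a_*^2$, where $a_*$ is the largest knot, or zero if there is none. Let $S=\max(S_0,2\tilde u)$ and
$$y=u/S,\qquad v=(X-h)/\sqrt S,\qquad f_S(t)=\sqrt S\,w(St).$$
Then $\psi(X-h)=f_S(y)v$. On $\mathcal E$ we have $(4\tilde u-1)/5\le u\le(4\tilde u+1)/3$. It follows that, on $\mathcal E$,
$$\|v\|^2=y\le3/4,\qquad\|v\|_{L^4}\le C,\qquad y\ge0.35\ \text{ if }S>S_0 .$$

*Step 2 (weight).* Define polynomials $p_d$ as follows.

- If $S>S_0$, let $p_d=A_df_S$ on $[1/4,1]$. By C.2, each derivative of $f_S$ is bounded there uniformly in $S$. In case (iii), Lemma 3.1(b) applies uniformly in $S$.
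- If $S=S_0$ in case (i) or (iii), extend $f_S$ smoothly or holomorphically, respectively, to an interval $[-c,1]$. Let $p_d=A_df_S$ there.
- If $S=S_0$ in case (ii), let $p_d(t)=(A_d\operatorname{sign})(\sqrt t)/\sqrt t$, with $A_d$ taken on $[-1,1]$. This is a polynomial by Lemma 3.1(c).

Let $W=\hat p_D$, computed from the values $Z_j/S$ in the second group.

*Step 3 (direction).* Let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$, where $M=e^{c_0m/4}$. Using the third group, set
$$G(h)=\frac1{m'}\sum_j\Big[W\,\frac{Y_j-h(T_j)}{\sqrt S}\Big]_M\,\Pi(T_j,\cdot).$$

**Proposition 3.3.** *If $c_1$ is small enough, there is a constant $s_0\in(0,\kappa]$ with the following property. For $P\in\mathcal P$, $h\in\mathcal G$ and $s=\|h-g\|$, we can write $EG(h)=\Pi(\Psi(h)+B(h))$, and*

*(a) $\|B(h)\|\le C(\tau+\Delta)+\kappa s/4$ if $s\le s_0$;*

*(b) $\|h\|\int_0^1\|B(th)\|\,dt\le C/D$;*

*(c) $E\|G(h)\|^2\le C\min\{n^{11/12},\ n(\tau+\Delta)^2+n^{11/12}s^2\}$.*

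**Proof.** In cases (i) and (ii), let $\Gamma=\min(1,\min_a|\,\|X-h\|-a|)$, where $a$ runs over the knots, and let $\mu=\lceil\beta\rceil+2$. Condition P.4 gives $P(\Gamma\le t)\le C(t+s)^\beta$. Integration by parts yields
$$E(1+d\Gamma)^{-\mu}\le C(d^{-\beta}+s^\beta).\tag{4}$$

*The second moment of $W$.* Write $p_D=\sum_dq_d$ over $d=1,2,4,\dots,D$, where $q_1=p_1$ and $q_d=p_d-p_{d/2}$. We apply Lemma 3.2 on $\mathcal E$, conditionally on $X$ and the first group, and then use Minkowski's inequality.

In case (i), $|q_d|\le Cd^{-k}$ on the approximation interval, and $y$ stays away from its endpoints. By F.1 and Lemma 3.2(a),
$$E[W^2;\mathcal E]^{1/2}\le C\sum_dd^{-k}e^{Cd^2/m}\le C+Cm^{-1/2}e^{Cc_1^2\ell}.$$
For the last bound, split the sum at $d=\sqrt m$. In case (iii), the corresponding sum is $C\sum_de^{-cd+Cd^2/m}$, which is bounded for small $c_1$.

Now consider case (ii) with $S=S_0$. By F.2, $|p_d|\le Cd$ on $[0,1]$. Together with Lemma 3.1(a), used with exponent $2\mu$, this gives
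$$|q_d(t)|\le Cd(1+d^2t)^{-\mu},\qquad 0\le t\le1.$$
Applying F.1 to both $q_d(t)$ and $(d^2t)^\mu q_d(t)$, we obtain
$$|q_d(y+z)|\,(1+d^2|y+z|)^\mu\le Cd\,e^{Cd\sqrt{|z|}}.$$
Since $1+d^2y\le(1+d^2|y+z|)(1+d^2|z|)$ and $\sqrt y\ge\Gamma/2$,
$$|q_d(y+z)|\le Cd(1+d\Gamma)^{-2\mu}e^{Cd\sqrt{|z|}}.$$
This also holds when $S>S_0$, because then $|q_d|\le Cd^{-2\mu}$ on $[1/4,1]$. Lemma 3.2(b) and (4) now give
$$E[\hat q_d^2;\mathcal E]\le Cd^2(d^{-\beta}+s^\beta)\exp\big(C(d^4/m)^{1/3}\big).$$
Sum the square roots, split at $d=m^{1/4}$, and use $\beta>2$ and $s\le2R$. The result is
$$E[W^2;\mathcal E]^{1/2}\le C+C\big(m^{-(\beta-2)/8}+Ds\big)e^{Cc_1^{4/3}\ell}.$$
In this case $D^2\le\min(m^2,\sqrt n)$.

Put $\alpha=1$ in case (i) and $\alpha=(\beta-2)/4$ in case (ii). Fix $\theta>0$ such that
$$\theta\le\min(1/12,\,c_0/8),\qquad\theta(1+2\gamma/\alpha)\le2/3 .$$
The constants in the exponents above do not depend on $c_1$. For small $c_1$, therefore,
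$$E[W^2;\mathcal E]\le C+Ce^{\theta\ell}\big(m^{-\alpha}+\min(m^2,\sqrt n)\,s^2\big).\tag{5}$$
In case (iii), only the first term is present.

*Proof of (c).* Given $X,S,W$, the summands of $G(h)$ are i.i.d. Using $\Pi(t,t)\le r^2K$ and $M^2e^{-c_0m}\le1$, we get
$$E\|G(h)\|^2\le C(1+K/m)\big(1+E[W^2;\mathcal E]\big).$$
Moreover, $1+K/m\le C\min(n^{1/3},n\tau^2)$ and $e^{\theta\ell}\le n^\theta$. By (5), it remains to check that
$$\tau^2n^\theta m^{-\alpha}\le C(\tau+\Delta)^2 .$$
This is clear if $m^\alpha\ge n^\theta$. Otherwise, $\Delta^2\ge m^{-2\gamma}\ge n^{-2\gamma\theta/\alpha}\ge n^{\theta-2/3}\ge c\tau^2n^\theta$.

*Proof of (a) and (b).* We have $E[G(h)\mid X,S,W]=\Pi\xi$, where
$$\xi(t)=E_e\big[W(v(t)+e/\sqrt S)\big]_M$$
and $E_e$ averages over one error $e$. Define $B(h)=E\xi-\Psi(h)$.

Since $|[x]_M-x|\le x^2/M$ and $\|v\|_{L^4}\le C$ on $\mathcal E$, we have $\|\xi-Wv\|\le CW^2/M$ there. By (5), this contributes at most $Ce^{-cm}$ to $\|B(h)\|$. The complement of $\mathcal E$ contributes at most $(M+C)e^{-c_0m}$. As $W$ is conditionally unbiased for $p_D(y)$,
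$$\|B(h)\|\le E\big[\|p_D(y)v-\psi(X-h)\|;\mathcal E\big]+Ce^{-cm}.$$
In case (iii), Lemma 3.1(b) now proves both claims. In the other cases, Lemma 3.1(a) gives
$$\|B(h)\|\le CD^{-k}E(1+D\Gamma)^{-\mu}+Ce^{-cm}.\tag{6}$$
By (4), this is at most $CD^{-\gamma}+CD^{-k}s^\beta$, and $D^{-\gamma}\le C(\tau+\Delta)$.

In case (ii), $Cs^\beta\le\kappa s/4$ for small $s_0$. In case (i), take a large constant $\lambda$. If $s\le\lambda/D$, then $D^{-k}s^\beta\le\lambda^\beta D^{-\gamma}$. If $\lambda/D<s\le1$, then $D^{-k}s^\beta\le s/\lambda$. This proves (a).

Part (b) is immediate from (6) when $k\ge1$. In case (ii), use (6) and
$$\|h\|\int_0^1(1+D\|x-th\|)^{-2}dt\le2/D .$$
The latter holds because $\|x-th\|\ge|t-t_x|\,\|h\|$, where $t_xh$ is the projection of $x$ on the span of $h$. □

### 3.3. The estimator

**Theorem 3.4.** *Under C.1–C.2, for all $n\ge3$ and $m\ge1$ there is an estimator satisfying*
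$$\sup_{P\in\mathcal P}E\|\hat g-g^M(P)\|^2\le C(\tau+\Delta)^2 .$$

**Proof.** If $n$ or $m$ is below a fixed constant, take $\hat g=0$. We may thus assume that $n$, $m$, $D$ and $K$ are large. Write $G_i$ for the statistic $G$ computed from curve $i$.

*Initial value.* The set $\mathcal G$ is compact in $\mathbb H$, and $J$ is Lipschitz uniformly in $P$. Hence a fixed finite net in $\mathcal G$ always contains a point where $J\le J(g)+\kappa s_0^2/8$.

For each $h$ in the net, use the first half of the curves to form $-\langle G_i(t_ih),h\rangle$, with independent uniform $t_i\in[0,1]$. By (1) and Proposition 3.3, these variables have mean $J(h)+O(D^{-1}+K^{-r})$ and variance $O(n^{11/12})$. Take the median of their means over $\lfloor n^{1/24}\rfloor$ blocks. With probability at least $1-C/n$, this estimates $J(h)$ within $\kappa s_0^2/16$ throughout the net. The point $h_0$ with the smallest estimate then satisfies $J(h_0)-J(g)\le\kappa s_0^2/4$. By P.3, $\|h_0-g\|\le s_0/2$.

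Our estimator will lie in $\mathcal G$, so the exceptional event costs at most $C/n$. From now on, condition on a successful $h_0$.

*Iteration.* Let $\mathcal G_0=\{h\in\mathcal G:\|h-h_0\|\le s_0/2\}$. This closed convex set contains $g$. Relabel the remaining $n'=\lfloor n/2\rfloor$ curves and put
$$h_i=\operatorname{proj}_{\mathcal G_0}\Big(h_{i-1}+\frac{13}{\kappa i}\,G_i(h_{i-1})\Big),\qquad\hat g=h_{n'} .$$
For $h\in\mathcal G_0$ we have $s=\|h-g\|\le s_0$. By P.3, (1) and Proposition 3.3(a),
$$\langle EG(h),g-h\rangle\ge\kappa s^2-CsK^{-r}-s\|B(h)\|\ge\frac\kappa2s^2-C(\tau+\Delta)^2 .$$
Projection onto $\mathcal G_0$ does not increase the distance to $g$. With Proposition 3.3(c), this shows that $x_i=E\|h_i-g\|^2$ satisfies
$$x_i\le\Big(1-\frac{13}i+\frac{Cn^{11/12}}{i^2}\Big)x_{i-1}+\frac{Cn(\tau+\Delta)^2}{i^2}.$$
For $i>i_0=\lceil Cn^{11/12}\rceil$, the factor in parentheses is at most $1-12/i\le(1-1/i)^{12}$. Multiply by $i^{12}$ and sum. Since $x_{i_0}\le1$,
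$$x_{n'}\le(i_0/n')^{12}+C(\tau+\Delta)^2\le C(\tau+\Delta)^2 .$$
Averaging over the auxiliary $t_i$ removes the randomization without increasing the risk. □

**Remark 3.1.** Suppose P.1 is weakened to
$$P\big(\|X\|_{L^4}>t(1+\|X\|)\big)\le e^{1-t^2/L^2},\qquad t>0 .$$
By Fernique's theorem, every Gaussian element of $L^4$ satisfies this for some $L$. If $m\ge C\log^3n$, Theorem 3.4 then holds with $m$ replaced by $\bar m=\lfloor m/\log^2n\rfloor$ in $\Delta$.

To see this, intersect $\mathcal E$ with the event $\|X\|_{L^4}\le3L\sqrt{\log n}\,(1+\|X\|)$. In Steps 1 and 2, first average the $Z_j$ over blocks of length $\lceil\log^2n\rceil$. On that event, this gives of order $\bar m$ variables satisfying (3). Define $D$ using $\bar m$, and take $M=n^2$. Now $P(\mathcal E^c)\le Cn^{-5}$, $E[W^2;\mathcal E]\le Cn$, and $\|v\|_{L^4}^2\le C\log n$ on $\mathcal E$. The contributions of truncation and of $\mathcal E^c$ to the bias become $O(n^{-1}\log n)$, and the rest of the proof is unchanged.

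## 4. Lower bounds

Apart from a family of translations, the laws used below are small contaminations of one symmetric law.

Fix $b\in(0,1/8]$. In cases (i) and (iii), choose it so that all knots exceed $7b$ and the Hessian of $x\mapsto\rho(\|x\|)$ is at least $w(0)/2$ times the identity for $\|x\|\le7b$.

Divide $[0,1]$ into $N\ge16$ equal cells. Let $H_l$ equal $1$ on the left half of cell $l$, $-1$ on its right half, and $0$ elsewhere. Let $P^\circ$ be the law of $X^\circ=\sum_lU_lH_l$. Here the $U_l$ are i.i.d. with a fixed symmetric density that has finite Fisher information and is supported on $b\le|u|\le2b$. Thus $X^\circ$ is orthogonal to the constants and $b\le\|X^\circ\|\le2b$. No constant below depends on $N$.

**Lemma 4.1.** *There is $\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$ and every law $Q$, the mixture $P=(1-\epsilon)P^\circ+\epsilon Q$ has a unique M-location value $g$. It satisfies P.3 for all $\kappa$ below a constant depending only on $\rho$, and*
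$$\|g\|\le b/8,\qquad\|g\|\le C\|\Psi(0)\|,\qquad\Psi(0)=\epsilon E_Q\psi(X),$$
*where $C$ depends only on $\rho$. If $Q$ is invariant under $x\mapsto2\langle x,1\rangle1-x$, then $g$ is constant and P.2 holds.*

**Proof.** Let $J^\circ$ be the objective function of $P^\circ$. It is even and vanishes at zero. In cases (i) and (iii), it is strongly convex on $\|h\|\le5b$ and at least $\rho(3b)-\rho(2b)>0$ outside this ball.

In case (ii), $J^\circ$ is convex. For $\|h\|\le b/4$, its second derivative in a unit direction $f$ is
$$E\,\frac{\|X^\circ-h\|^2-\langle X^\circ-h,f\rangle^2}{\|X^\circ-h\|^3}\ \ge\ \frac{9b^2/16-b^2/16-4b^2/N}{(9b/4)^3}\ \ge\ c .$$
Thus, in every case, $J^\circ(h)\ge c$ for $\|h\|\ge b/8$. As also $J^\circ(h)\ge\rho(\|h\|)-C$, we obtain $J^\circ(h)\ge c(1+\rho(\|h\|))$ there.

Condition C.1 implies $\rho(x+t)-\rho(x)\le C(1+\rho(t))$ for $x,t\ge0$, because $\rho$ is Lipschitz and either grows linearly or is eventually concave. The objective function of $Q$ is therefore at least $-C(1+\rho(\|h\|))$. For small $\epsilon_0$, it follows that $J(h)\ge c$ when $\|h\|\ge b/8$.

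The objective function of $Q$ is convex in case (ii) and has a uniformly Lipschitz gradient otherwise. Hence $J$ is strongly convex on $\|h\|\le b/4$ for small $\epsilon_0$, with subgradient $-\Psi$. These facts give existence, uniqueness, P.3 and the bounds on $g$. The formula for $\Psi(0)$ follows from the symmetry of $P^\circ$.

The stated reflection is an isometry preserving $P^\circ$. If it preserves $Q$, it fixes $g$, so $g$ is constant. Finally, $\|g\|\le C\epsilon_0\le R$ for small $\epsilon_0$. □

**Theorem 4.2.** *The lower bounds and the final assertion of Theorem 2.1 hold.*

**Proof.** For the laws in Lemma 4.1, $\|X^\circ-g\|$ stays at least $b/2$ from every knot. So P.1 and P.4 only need to be checked for $Q$. Once $P\in\mathcal P$ is established, (1) gives
$$\|g\|\ge c\|\Psi(0)\|.\tag{7}$$
We use Le Cam's two-point method and Assouad's lemma [16, Chapter 2].

*The term $n^{-1/2}$.* Take $\epsilon=\epsilon_0$, and let $Q$ put masses $1/2\pm t$ on the constant curves $\pm b$. These mixtures belong to $\mathcal P$, and $\|\Psi(0)\|=2\epsilon_0t\rho'(b)$. Compare $t=0$, for which $g=0$, with $t=cn^{-1/2}$. The $\chi^2$ divergence per curve is at most $4t^2$, so (7) gives $\mathcal R_{n,m}\ge cn^{-1/2}$.

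*The term $(nm)^{-r/(2r+1)}$.* For $\omega\in\{-1,1\}^K$, take $X=h_\omega+X^\circ$, where
$$h_\omega(t)=c(nm)^{-1/2}\sum_{j=1}^K\omega_j\cos(\pi jt).$$
For small $c$ these laws belong to $\mathcal P$, with $g=h_\omega$. With probability at least $1-nm^2/N$, no two times on the same curve share a cell. Given such a design, the observations follow a regression model with i.i.d. errors of finite Fisher information.

For neighboring $\omega,\omega'$, the squared Hellinger distance in that model is at most $C\sum_{i,j}(h_\omega-h_{\omega'})^2(T_{ij})$. Its expectation is at most $Cc^2$. For small $c$ and large $N$, Assouad's lemma gives $\mathcal R_{n,m}^2\ge c'K/(nm)$.

*A construction for the remaining terms.* Select $Nz$ cells uniformly at random, and let $\zeta_z=\sum\pm H_l$ over these cells, with independent fair signs. Then $\zeta_z$ is orthogonal to the constants, and $\|\zeta_z\|^2=\|\zeta_z\|_{L^4}^4=z$.

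Given $x_0,\lambda>0$, put $f(z)=x_0w(x_0^2+\lambda^2z)$. Let $I\subset[0,1]$ be a compact set in which the rationals are dense. Suppose the distance in $C(I)$ from $f$ to the polynomials of degree at most $d$ exceeds $\delta$. Then there are probability measures $\nu_0,\nu_1$ on finitely many rational points of $I$ such that
$$\int z^j\,d(\nu_1-\nu_0)=0\quad(j\le d),\qquad\int f\,d(\nu_1-\nu_0)=\delta.\tag{8}$$
Indeed, by compactness the distance still exceeds $\delta$ on some finite rational subset. Duality gives a signed measure there, of total mass norm one, which annihilates the polynomials and integrates $f$ to more than $\delta$. Double its positive and negative parts. Then replace $\nu_1$ by a mixture with $\nu_0$ to obtain equality.

Take $N$ to be a large multiple of all denominators. Let $Q^\pm_\nu$ be the law of $\pm x_0+\lambda\zeta_z$ with $z\sim\nu$, and set
$$P_i=(1-\epsilon)P^\circ+\frac\epsilon2\big(Q^+_{\nu_i}+Q^-_{\nu_0}\big),\qquad i=0,1 .$$
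Lemma 4.1 gives P.2 and P.3. We have $g^M(P_0)=0$, whereas $\|\Psi(0)\|=\epsilon\delta/2$ under $P_1$.

If $d\ge m$, then (2) and (8) show that the two distributions of the data are identical.

For general $d$, let $N\to\infty$. The law of the data from one curve $x_0+\lambda\zeta_z$ converges in total variation to that of a model in which each observation falls in a selected cell independently with probability $z$. In this model, every event has probability
$$\varphi(z)=\sum_{j=0}^m\varphi_j\binom mjz^j(1-z)^{m-j},\qquad0\le\varphi_j\le1 .$$
In particular,
$$|\varphi(z)|\le(|z|+|1-z|)^m,\qquad z\in\mathbb C.\tag{9}$$
Suppose every such $\varphi$ is within $1/(8n)$ on $I$ of a polynomial of degree at most $d$. By (8), the full data distributions are then within $1/2$ in total variation for large $N$.

In either situation, provided $P_0,P_1\in\mathcal P$, (7) and Le Cam's method give
$$\mathcal R_{n,m}\ge c\,\epsilon\delta.\tag{10}$$
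We now choose the parameters. Below, $C_2\ge1$ is a large constant and $c_2\le\epsilon_0$ a small one.

*Case (i).* Choose a knot $a$ such that $w^{(k)}$ jumps at $a^2$. Let $x_0^2=a^2-\lambda^2/2$ and $I_0=[1/4,3/4]$. Take $\lambda\le1$ so small that $x_0>0$ and $x_0^2+\lambda^2I_0$ contains no other squared knot. Then $f^{(k)}$ has a single jump on $I_0$, at $1/2$, of absolute size $j_*>0$. Put
$$d=\lceil C_2\sqrt{m\ell}\,\rceil,\qquad I=I_0\setminus(1/2-\eta/d,\ 1/2+\eta/d),$$
where $\eta$ is a small constant.

We claim that (8) holds with $\delta=cd^{-k}$. Suppose $\deg q\le d$ and $|f-q|\le\iota d^{-k}$ on $I$, with $\iota\le1$. Let $d'$ be the largest power of two not exceeding $d$, and apply Lemma 3.1 on $I_0$. Then $|q-A_{d'}f|\le Cd^{-k}$ on $I$, and F.2 gives
$$\sup_{I_0}|q-A_{d'}f|\le Cd^{-k}+C\eta\sup_{I_0}|q-A_{d'}f| .$$
For small $\eta$, the bound $Cd^{-k}$ thus holds on all of $I_0$. Apply F.2 to $q-A_{d'}f$ and to the dyadic differences $A_jf-A_{j/2}f$, which are $O(j^{-k})$. Summation gives $|q^{(k+1)}|\le Cd$ on $[3/8,5/8]$, with $C$ independent of $\eta$.

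Let $\nabla_\pm$ be the $k$th difference quotients on the points $1/2\pm j\eta/d$, $1\le j\le k+1$. Each equals the $k$th derivative at an intermediate point. Consequently,
$$|\nabla_+q-\nabla_-q|\le C\eta,\qquad|\nabla_+f-\nabla_-f|\ge j_*-C\eta .$$
On the other hand, $|\nabla_\pm(f-q)|\le(2/\eta)^k\iota$. For small fixed $\eta$, these inequalities force $\iota\ge c$, proving the claim.

Take $\epsilon=c_2d^{-\beta}$. The contaminating curves satisfy $\|X\|_{L^4}\le x_0+1\le\|X\|+1$, so P.1 holds. Their norms are at least $c/d$ from every knot, while Lemma 4.1 gives $\|g\|\le Cc_2/d$. For small $c_2$, their distances to $g$ are at least $c/(2d)$ from every knot. Their total mass is $c_2d^{-\beta}$, so P.4 holds.

If $m\le\log n$, then $d\ge m$. Otherwise, we may assume $m\le n$, since for $m>n$ the desired term is at most $n^{-1/2}$. Apply F.3 on $I_0$ with $\varrho=1+t$, where $t=\sqrt{(\log n)/m}\le1$. On this ellipse, $|\operatorname{Im}z|\le t/4$ and $3/16\le\operatorname{Re}z\le13/16$. Hence $|z|+|1-z|\le1+t^2$, and (9) gives $|\varphi|\le n$. The approximation error is at most
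$$2nt^{-1}e^{-td/2}\le2n^{(3-C_2)/2}\le1/(8n).$$
Thus (10) gives $\mathcal R_{n,m}\ge c(m\ell)^{-(k+\beta)/2}$.

*Case (ii).* Put
$$z_1=\ell/m,\quad I=[0,z_1],\quad d=\lceil C_2\ell\rceil,\quad\lambda=z_1^{-1/4},\quad x_0=\frac{z_1^{1/4}}{6d}\asymp(m\ell^3)^{-1/4}.$$
Then $f(z)=(1+36d^2z/z_1)^{-1/2}$, which falls from $1$ to $1/2$ on $[0,z_1/(12d^2)]$. A polynomial within $1/8$ of $f$ on $I$ must change by at least $1/4$ there. If its degree is at most $d$, however, F.2 bounds this change by
$$\frac98\cdot\frac{2d^2}{z_1}\cdot\frac{z_1}{12d^2}=\frac3{16}.$$
So (8) holds with $\delta=1/8$.

Take $\epsilon=c_2x_0^\beta$. The contaminating curves satisfy $\|X\|_{L^4}\le x_0+1$ and $\|X\|\ge x_0$. Also, $\|g\|\le C\epsilon\le x_0/2$. This gives P.1 and P.4.

If $m\le\log n$, again $d\ge m$. Otherwise, apply F.3 on $I$ with $\varrho=2$. On that ellipse $|z|\le9z_1/8$, so $|\varphi(z)|\le(1+2|z|)^m\le n^3$. The approximation error is at most $2n^32^{-d}\le1/(8n)$. Thus (10) gives $\mathcal R_{n,m}\ge c(m\ell^3)^{-\beta/4}$.

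*Case (iii).* Take $x_0=b$, $I=\{0\}\cup[1/2,1]$, $d=m$, $\epsilon=\epsilon_0$ and $\delta=\rho'(b)6^{-m}/4$. We have $f(0)=\rho'(b)>0$. Choose $\lambda$ so large that $|f|\le\delta$ on $[1/2,1]$.

By F.1, every polynomial $q$ of degree at most $m$ satisfies $|q(0)|\le6^m\sup_{[1/2,1]}|q|$. If $|f-q|\le\delta$ on $I$, then $\rho'(b)\le\delta+2\delta6^m$, a contradiction. Hence (8) holds. For $z\in I$, the contaminating curves satisfy $\|X\|_{L^4}\le b+\lambda z^{1/4}\le b+2\|X\|$, so P.1 holds for every $\lambda$. Thus (10) gives $\mathcal R_{n,m}\ge c6^{-m}$.

Finally, in each case the construction with $\ell=m$ has $d\ge m$. It gives two laws in $\mathcal P$ with identical data distributions and different M-location values. □

The curves in this proof are rough. With Gaussian noise, smoothness of the curves does not remove the additional term in case (i).

**Proposition 4.3.** *Assume C.1 and C.2(i), Gaussian errors with $\sigma>0$, and $\kappa\le\kappa_0(\rho,\beta)$. For $n\ge3$ and $m\ge\log n$, the minimax risk over the laws in $\mathcal P$ that are concentrated on constant curves is at least $c\,(n^{-1/2}+(m\log n)^{-(k+\beta)/2})$.*

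**Proof.** Replace $P^\circ$ by the point mass at zero. In case (i), the proofs of Lemma 4.1 and of the bound $cn^{-1/2}$ remain valid. We may therefore assume $m\le n$.

Use the constant contaminating curves $\pm(a+\lambda(z-1/2))$, with $\lambda$ a small constant. Now $f(z)=\rho'(a+\lambda(z-1/2))$, whose $k$th derivative jumps at $1/2$. The choices of $d,I,\delta,\epsilon$ and the verification of P.1–P.4 are as in case (i).

The probability of an event is an entire function of $z$. The formula for the Gaussian density replaces (9) by
$$|\varphi(z)|\le\exp\big(m\lambda^2(\operatorname{Im}z)^2/(2\sigma^2)\big).$$
This is at most $n^C$ on the ellipse used in case (i). Increasing $C_2$ completes the proof. □

## 5. Examples

The Huber weight $w(u)=\min(1,a/\sqrt u)$ and the Hampel weight in [13] satisfy C.2(i) with $k=1$. The Tukey weight $(1-u/a^2)_+^2$ satisfies it with $k=2$. The pseudo-Huber, Cauchy and Welsch weights,
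$$(1+u/a^2)^{-1/2},\qquad(1+u/a^2)^{-1},\qquad e^{-u/a^2},$$
satisfy C.2(iii). All these losses satisfy C.1, and their tuning constants are held fixed.

Under the assumptions of Theorem 2.1, $\mathcal R_{n,m}=O(n^{-1/2})$ if and only if $m$ is at least of order $n^{1/(2r)}$ and at least of the order shown below.

| Loss | No margin condition ($\beta=0$) | Margin exponent $\beta=1$ |
|---|---|---|
| Huber, Hampel | $n/\log n$ | $n^{1/2}/\log n$ |
| Tukey | $n^{1/2}/\log n$ | $n^{1/3}/\log n$ |
| Pseudo-Huber, Cauchy, Welsch | no further requirement | no further requirement |

For the spatial median with small ball exponent $\beta>2$, the further requirement is $n^{2/\beta}/\log^3n$. Proposition 4.3, together with the monotonicity of the risk in $m$, shows that the entries in the first two rows remain necessary for constant curves under Gaussian noise.

For the analytic losses, $\mathcal R_{n,m}\asymp\tau$ as soon as $m\ge C\log n$. Conversely, $\tau\le2n^{-1/3}$, so $\mathcal R_{n,m}/\tau\to\infty$ if $m\le c\log n$ with $c<1/(3\log6)$.

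## 6. Concluding remarks

For discretely observed curves, the choice of loss determines how densely each curve must be sampled. Knots in the weight function add a term that decreases polynomially in $m$, whereas the analytic weights considered here add an exponentially small one. This favors analytic losses when the M-location value of a possibly asymmetric population is the parameter of interest. Our lower bounds for these terms use asymmetric laws, so they do not apply when the population is known to be symmetric.

The estimator in Section 3 is a theoretical construction. It depends on the parameters of the class, and we have not studied its numerical performance. Adaptation to those parameters, common sampling grids, unknown noise variance and the spatial median with $\beta\le2$ are not covered. The exact exponential rate in case (iii) and the exact logarithmic factors under the weaker condition of Remark 3.1 also remain to be determined.
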